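# How Late Can a Worker Be? A Sharp Staleness Threshold for Wait-Avoiding Group Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wait-avoiding group averaging removes barriers from parallel SGD by letting a late worker contribute an old model to its group. Some gradients are then counted repeatedly while others are discounted. We ask how many of the $P$ workers effectively count when the grouping schedule is the best rapidly mixing one and the delays are the worst possible. For fixed group size $S$ and staleness bound $D$, and with infrequent global barriers, we prove that WAGMA-SGD can retain linear speedup if and only if $D<S$. Below this threshold, one periodic schedule works for all delay patterns. At and above it, every rapidly mixing schedule loses a power of $P$. For the variant in which late workers simply adopt the group average, we determine the optimal exponent: the effective number of workers is $P^{\chi+o(1)}$, where $\chi=\min\{1,\,2\log S/\log(1+(S-1)(D+1))\}$.

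## 1 Introduction

Data-parallel training rests on the fact that averaging $P$ independent stochastic gradients divides their variance by $P$. Computing this average exactly requires a global barrier, at which every worker waits for the slowest.

Li et al. [1] introduced WAGMA-SGD to avoid this cost. Workers average their models in groups of size $S$, the groups change in every iteration, and a global average is taken only every $\tau$ iterations. The fastest worker triggers each exchange. A late worker takes part with whatever model is in its send buffer.

This rule has a side effect. A model that stays in a buffer is averaged into several groups, and its recipients may in turn be late. The weight of a single gradient can therefore multiply as it spreads. Dynamic grouping spreads weight out and lateness concentrates it, and it is not clear which effect prevails.

In this paper, we determine when a choice of groups can protect the variance reduction against every pattern of delays. Our main contributions are:

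- We construct a schedule of constant period that gives linear speedup for all delay patterns with $D<S$, uniformly in $\tau$.
- We prove that for $D\ge S$, every rapidly mixing schedule has a delay pattern that leaves only $P^{1-c}$ effective workers. The pattern depends on neither the data nor the samples.
- We find the exact optimal exponent, for all $S$ and $D$, when late workers adopt the plain group average.
- For the group size $S=\sqrt P$ used in [1], we give an explicit schedule that tolerates bounded staleness.

## 2 Background and Related Work

Three questions separate our setting from earlier ones.

**Q1. Does averaging preserve the sum of the models?** Standard proofs of linear speedup use doubly stochastic mixing [2]. This includes AD-PSGD [3], where gradients are stale but averaging is exact. Push-sum preserves the sum even under delays [4]. A stale send buffer does not. The analysis in [1] draws groups at random, treats $\tau$ as a constant, and bounds the noise by a second moment, so it does not track the weights of individual gradients.

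**Q2. What happens when the sum is not preserved?** Expanding an asynchronous iterate as a weighted sum of updates goes back to Tsitsiklis, Bertsekas and Athans [5]. Tsianos and Rabbat [4] describe the weights for fixed delays on a fixed network. Liang et al. [6] obtain linear speedup on static row-stochastic networks. Closest to our work, Wang et al. [7] define an effective node count for Push-Pull on periodic networks and show that it governs the leading term of the convergence rate. They also construct a network on which it is bounded. We use their ratio as our measure.

**Q3. Who chooses the weights?** In the counterexample of [7], the mixing matrices are designed to be bad. Alistarh, De Sa and Konstantinov [8] let an adversary choose delays in shared memory and obtain a slowdown linear in the maximum delay. Here the designer chooses the groups, every group average is uniform, and the adversary controls only delays of constant size. To our knowledge, this minimax problem has not been studied.

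## 3 Group Averaging with Late Workers

### 3.1 Algorithm Modelling

Let $S\ge2$ divide $P$, let $D\ge1$, and put $K=D+1$.

A *schedule* is a sequence of partitions of the workers into groups of size $S$. Write $G_t(i)$ for the group of worker $i$ in iteration $t$, and $\Pi_t$ for the orthogonal projection of $\mathbb R^P$ that averages within these groups. The *mixing time* is the least $R$ such that
$$\|\Pi_{t+R-1}\cdots\Pi_tf\|_2\le\tfrac12\|f\|_2$$
for all $t$ and all $f$ of mean zero. The butterfly schedule of [1] has $R\le\lceil\log_SP\rceil$.

A *timing* consists of delays $d_t(i)\in\{0,\dots,D\}$ satisfying two conditions. First, $d_{t+1}(i)\le d_t(i)+1$, because a buffer never reverts to an older model. Second, some worker has delay $0$ in each iteration, because someone must activate the exchange. A worker is *on time* if its delay is $0$, and *late* otherwise.

Consider an *epoch* of $\tau$ iterations between two global averages. All workers start from $x_0(i)=z$. The barrier refreshes the buffers, so we set $y_t(i)=z$ for $t<0$. For $t\ge0$, worker $i$ applies an update $\Delta_t(i)$ to get $y_t(i)=x_t(i)+\Delta_t(i)$. For $t\le\tau-2$ and $G=G_t(i)$,
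$$m_t(G)=\frac1S\sum_{j\in G}y_{t-d_t(j)}(j),\qquad
x_{t+1}(i)=\begin{cases}m_t(G),&d_t(i)=0,\\(1-\rho)\,m_t(G)+\rho\,y_t(i),&d_t(i)>0.\end{cases}\tag{1}$$
The *WAGMA rule* [1, Algorithm 2] has $\rho=1/(S+1)$. The *plain rule* has $\rho=0$. The epoch returns $z'=\frac1P\sum_iy_{\tau-1}(i)$.

### 3.2 The Effective Number of Workers

By linearity, $z'=z+\sum_{t,i}\pi_t(i)\Delta_t(i)$, with weights that depend only on the schedule and the timing. Define
$$a=\sum_{t,i}\pi_t(i),\qquad v=\sum_{t,i}\pi_t(i)^2,\qquad P_{\rm eff}=\frac{a^2}{\tau v}.$$
Read the coefficients in (1) as the transition probabilities of a walk running backwards from $z'$. Then $\pi_t(i)$ is the probability that the walk visits $y_t(i)$. Each step lowers $t$ by between $1$ and $K$, so $\tau/K\le a\le\tau$. Cauchy–Schwarz gives $P_{\rm eff}\le P$, with equality if nobody is late.

The following standard calculation links $P_{\rm eff}$ to convergence (compare [7]).

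**Assumption 1.** The objective $F$ is $L$-smooth and bounded below by $F^\star$, and $\Delta_t(i)=-\eta g_t(i)$. Given all earlier iterations, the $g_t(i)$ are independent, with mean $\nabla F(x_t(i))$, variance at most $\sigma^2$ and second moment at most $M^2$. Timings are fixed before the samples are drawn.

**Proposition 3.1.** *Suppose Assumption 1 holds, every epoch has $P_{\rm eff}\ge N$, and $\eta\le1/(2L\tau)$. Over $T/\tau$ epochs, the starting models $z_e$ satisfy*
$$\min_e\mathbb E\|\nabla F(z_e)\|^2\le\frac{2K(F(z_0)-F^\star)}{\eta T}+\frac{2L\eta\sigma^2}{N}+L^2\eta^2\tau^2M^2 .$$

*Proof.* Write $z'=z-\eta a\bar g-\eta\xi$, where $\bar g=a^{-1}\sum\pi_t(i)\nabla F(x_t(i))$. Given $z$, the noise $\xi$ has mean zero and $\mathbb E\|\xi\|^2\le\sigma^2v\le\sigma^2a/N$. Each $x_t(i)-z$ is a nonnegative combination of updates of total weight at most $\tau$. Hence $\mathbb E\|\bar g-\nabla F(z)\|^2\le L^2\eta^2\tau^2M^2$. Smoothness and $L\eta a\le\frac12$ give
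$$\mathbb EF(z')\le F(z)-\tfrac{\eta a}2\|\nabla F(z)\|^2+\tfrac{\eta a}{2}\mathbb E\|\bar g-\nabla F(z)\|^2+L\eta^2\mathbb E\|\xi\|^2 .$$
Sum over the epochs and use $\sum a\ge T/K$. ∎

With $\eta=\sqrt{N/T}$ and $T$ large, the leading term is $O(1/\sqrt{NT})$.

The role of $P_{\rm eff}$ is not an artifact of this bound. Take $F(x)=x^2/2$ with additive noise of variance $\sigma^2$, repeat one timing, and let $\eta\to0$. An epoch multiplies $z$ by $1-\eta a+O(\eta^2)$ and adds noise of variance $\eta^2\sigma^2v(1+O(\eta))$. To leading order, this is $\tau$ steps of minibatch SGD with batch size $P_{\rm eff}$ and step size $\eta a/\tau$. We therefore use *linear speedup* to mean $P_{\rm eff}=\Omega(P)$.

## 4 The Staleness Threshold

### 4.1 Main Results

In Sections 4.1–4.3, $S$ and $D$ are fixed. Positive constants $c,C$ depend only on $S$, $D$ and $q$, and may change from line to line.

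**Theorem 4.1 (A robust schedule).** *Let $q\ge2$. Assume $S^q>(S-1)K+1$ for the plain rule, or $S^q\ge(S-1)K+2$ for the WAGMA rule. For a suitable constant $n$, cycle through $n$ independent uniformly random partitions. With probability $1-o(1)$ as $P\to\infty$, this schedule has mixing time at most $C$ and satisfies*
$$P_{\rm eff}\ge cP^{2/q}\qquad\text{for every }\tau\text{ and every timing.}$$

**Theorem 4.2 (A limit for all schedules).** *Assume one of the following:*

*(a) the rule is plain, $q\ge1$, and $S^q<(S-1)K+1$;*

*(b) the rule is WAGMA, $D\ge S$, and $q=q(S)>2$ is sufficiently close to $2$.*

*Then for every schedule of mixing time $R$ and every $\tau\ge CR^2\log P$, some timing has*
$$P_{\rm eff}\le C\,(R^2\log P)\,P^{2/q}.$$

**Corollary 4.3.** *Let $R=R(P)\to\infty$ with $R=P^{o(1)}$, and let $\tau\ge R^2\log^2P$. Maximize $\min_{\text{timings}}P_{\rm eff}$ over schedules of mixing time at most $R$. As $P\to\infty$, the optimum is as follows.*

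| Staleness | WAGMA rule | Plain rule |
|---|---|---|
| $D<S$ | $\Theta(P)$ | $\Theta(P)$ |
| $D=S$ | $P^{1-\Omega(1)}$ | $P^{1-o(1)}$ |
| $D>S$ | $P^{1-\Omega(1)}$ | $P^{\,2\log S/\log(1+(S-1)(D+1))+o(1)}$ |

*Proof.* If $D<S$, then $(S-1)K+2\le S^2$, so Theorem 4.1 applies with $q=2$. The other WAGMA entries follow from Theorem 4.2(b). For the plain rule, let $q$ approach $\log_S(1+(S-1)K)$ from above in Theorem 4.1 and from below in Theorem 4.2(a). ∎

For example, pairwise averaging under the plain rule has optimal exponent $2/3$ at $D=6$ and $1/2$ at $D=14$.

Some restriction on mixing and on $\tau$ is necessary. Fixed groups keep all weights $O(1/P)$, but never pass an update between groups within an epoch. A constant $\tau$ also keeps the weights $O(1/P)$, at the price of a global barrier every few iterations.

### 4.2 Proof of Theorem 4.1

**Preliminaries:** Let $p=q/(q-1)\le2$. The *state* of worker $i$ is $h_t(i)=(y_t(i),\dots,y_{t-D}(i))$. In the absence of updates, (1) reads
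$$h_{t+1}(i)=\sum_{j\in G_t(i)}B_t(i,j)\,h_t(j),$$
where the $K\times K$ blocks $B_t(i,j)$ form a row-stochastic matrix $B_t$.

A *route* of length $\ell$ starting at time $t$ is a sequence $\gamma=(i_0,\dots,i_\ell)$ with $i_{k+1}\in G_{t+k}(i_k)$. Its weight is
$$w(\gamma)=\|B_{t+\ell-1}(i_\ell,i_{\ell-1})\cdots B_t(i_1,i_0)\|_{\infty\to\infty}.$$

**Lemma 4.4.** *There is $\kappa<1$ such that, for every schedule, timing, starting time and worker $i$, the routes of length $\ell$ satisfy*
$$\sum_{\gamma:\,i_0=i}w(\gamma)^q\le C\kappa^\ell,\qquad\sum_{\gamma:\,i_\ell=i}w(\gamma)^p\le C\kappa^\ell .$$

*Proof.* The diagonal blocks describe a worker whose partners all contribute zero. If it contributes $b$ and its newest entry is $y$, its next entry is $b/S$ or $(b+y)/(S+1)$. Thus the maximum of its state never grows, and it shrinks by a factor $2/3$ every $K$ steps.

Start such a worker from $e=(1,0,\dots,0)$, and let $b_1,b_2,\dots$ be its contributions. We give exponentially decaying bounds $b_k\le\bar b_k$, independent of the timing, with
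$$Z:=(S-1)\sum_{k\ge1}(\bar b_k/S)^q<1 .$$
For the plain rule, take $\bar b_k=S^{-\lfloor(k-1)/K\rfloor}$. Then $Z=(S-1)K/(S^q-1)<1$.

For the WAGMA rule, the first new entry is $1/S$ or $1/(S+1)$. By induction, every later one is at most $(1+1/S)/(S+1)=1/S$. So take $\bar b_k=1$ for $k\le K$, and $\bar b_k=(2/3)^{j-1}/S$ for $jK<k\le(j+1)K$ with $j\ge1$. Then
$$Z\le(S-1)KS^{-q}(1+2S^{-q})\le(1-2S^{-q})(1+2S^{-q})<1 .$$

An off-diagonal block maps a state to at most $(b/S)e$, where $b$ is the contributed entry. Cut a route after each step at which it changes worker. An interior piece of length $k$ contributes a factor at most $\bar b_k/S$ to $w(\gamma)$. The factors of the first and last pieces decay exponentially in their lengths. There are $S-1$ choices at each change.

Choose $\lambda>1$ so close to $1$ that the series for the two end pieces converge when weighted by $\lambda^k$, and that $Z_\lambda:=(S-1)\sum_k\lambda^k(\bar b_k/S)^q<1$. Summing over the number of interior pieces gives
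$$\sum_\ell\lambda^\ell\sum_{\gamma:\,i_0=i}w(\gamma)^q\le\frac{C}{1-Z_\lambda},$$
which proves the first bound.

Row-stochasticity gives $\sum_{\gamma:\,i_\ell=i}w(\gamma)\le K$. The first bound gives $w(\gamma)\le(C\kappa^\ell)^{1/q}$ for every route. The second bound follows after increasing $\kappa$. ∎

**Random Partitions:** Form a multigraph $\mathcal H$ whose vertices in layer $t$ are the groups of iteration $t$, for $0\le t<n$. For each worker $i$ and each $1\le t<n$, join $G_{t-1}(i)$ to $G_t(i)$ by an edge.

**Lemma 4.5.** *Fix $n\ge5$. There is $\delta>0$ such that, with probability $1-o(1)$:*

*(i) every set of $s\le\delta P$ vertices of $\mathcal H$ spans at most $(1+\frac1{2n})s$ edges;*

*(ii) the mixing time is bounded independently of $P$.*

*Proof.* (i) Give each group $S$ slots, and fill the slots of each layer by an independent random bijection. Consecutive layers are then joined by independent uniform matchings of slots. A given set of $s$ vertices spans at least $k$ edges with probability at most $2^{Ss}(Ss/P)^k$. There are at most $(3nP/(Ss))^s$ such sets. The failure probability is therefore at most
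$$\sum_{1\le s\le\delta P}\big[3n\,2^S(Ss/P)^{1/(2n)}\big]^s .$$
Choose $\delta$ so that the bracket is at most $1/2$. The sum then tends to $0$ by dominated convergence.

(ii) For $1\le k\le P/2$, put $H_k=P\,H(k/P)$, where $H$ is the binary entropy in nats. Then
$$H_k\ge\max\{\log P,\ k\log(P/k)\},\qquad e^{H_k}/\sqrt{8k}\le\binom Pk\le e^{H_k}.$$
A $k$-set that splits at most $\epsilon k$ groups of a fixed partition consists of at most $k/S$ whole groups and at most $S\epsilon k$ other workers. For a small constant $\epsilon$, there are at most $e^{H_k/S}e^{H_k/8}$ such sets.

By symmetry, for large $P$, a fixed $k$-set splits at most $\epsilon k$ groups of a random partition with probability at most $e^{-H_k/4}$. The probability that some set does so in all $n\ge5$ partitions is at most $\sum_ke^{-H_k/4}=o(1)$.

Thus the graph joining workers that share a group has bounded degree and edge expansion at least $\epsilon$. Cheeger's inequality [9] gives $\sum_{t<n}\|f-\Pi_tf\|_2^2\ge c_n\|f\|_2^2$ for $f$ of mean zero, where $c_n>0$ is independent of $P$.

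Apply any $n$ consecutive projections to $f=f_0$, obtaining $f_1,\dots,f_n$. For each of them, $\|f-\Pi_tf\|_2\le\sum_r\|f_r-f_{r+1}\|_2$. Hence
$$c_n\|f\|_2^2\le n^2\sum_r\|f_r-f_{r+1}\|_2^2=n^2\big(\|f\|_2^2-\|f_n\|_2^2\big),$$
and every period contracts $f$ by a constant factor. ∎

**Lemma 4.6.** *Let $n$ be a large enough constant, assume Lemma 4.5(i), and put $\delta'=\delta/(nS^n)$. Let $B=B_{t+n-1}\cdots B_t$, where $n$ divides $t$. For every timing and every row vector $\mu\ge0$ supported on the states of at most $\delta'P$ workers, $\|\mu B\|_p\le\frac12\|\mu\|_p$.*

*Proof.* Let $\nu(i)$ be the mass of $\mu$ at worker $i$. For $i$ in the support, let $Q(i,j)$ be the total weight of the routes from $j$ to $i$ over this period. Then $\|\mu B\|_p\le\|\nu Q\|_p$ and $\|\nu\|_p\le K\|\mu\|_p$. Each route traces a path with $n-1$ edges in $\mathcal H$. Together these paths visit at most $\delta P$ vertices, and we restrict $\mathcal H$ to those vertices.

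Make $2n$ copies of each edge. By Lemma 4.5(i) and Hall's theorem, we can assign each copy to one of its endpoints so that no vertex receives more than $2n+1$ copies. This assignment is a bipartite multigraph between edges and vertices, of maximum degree at most $2n+1$. By König's theorem, it has a proper edge colouring with $2n+1$ colours.

Each colour defines a partial orientation of $\mathcal H$: an edge with a copy of that colour points away from the vertex that received the copy. All out-degrees are at most $1$. Each edge is oriented in all colours but one, so every route is fully oriented in more than half of the colours.

Since out-degrees are at most $1$, the edges of a fully oriented path all point towards one of its vertices, which we call its *sink*. Fix a colour and a layer $k$. Let $Q'$ be the part of $Q$ that comes from fully oriented routes with sink in layer $k$.

Following outgoing edges shows that $i_0$ determines both $(i_0,\dots,i_k)$ and the sink. Likewise, $i_n$ determines both $(i_{k+1},\dots,i_n)$ and the sink. Thus $Q'$ is a direct sum of blocks, one for each sink. Within a block,
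$$Q'(i_n,i_0)\le\alpha(i_n)\beta(i_0),\qquad\alpha(i_n)=w(i_{k+1},\dots,i_n),\quad\beta(i_0)=w(i_0,\dots,i_k).$$
Both $i_k$ and $i_{k+1}$ belong to the sink group, so Lemma 4.4 gives $\|\alpha\|_q\|\beta\|_p\le C\kappa^{n/q}$. By Hölder's inequality, $\|\nu Q'\|_p\le C\kappa^{n/q}\|\nu\|_p$.

Summing over $k$ and averaging over the colours yields $\|\mu B\|_p\le Cn\kappa^{n/q}\|\mu\|_p$. Here $C$ does not depend on $n$, so a large $n$ suffices. ∎

**Proof of the Theorem:** Let $\mu_t$ be the probability vector of coefficients of $h_t$ in $z'$. It contains $\pi_t$ as a subvector, and satisfies $\mu_t=\mu_{t+1}B_t$ and $\|\mu_{\tau-1}\|_p=P^{-1/q}$. Each $B_t$ has bounded row and column sums, hence bounded $\ell_p$ operator norm.

Let $n$ divide $t$. Split $\mu_{t+n}$ into its part on the workers of mass greater than $1/(\delta'P)$ and the remainder. Lemma 4.6 applies to the first part. The remainder has $\ell_p$ norm at most $(\delta'P)^{-1/q}$. Therefore
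$$\|\mu_t\|_p\le\tfrac12\|\mu_{t+n}\|_p+CP^{-1/q}.$$
Iterate this inequality, absorbing incomplete periods into the constant. We obtain $\|\pi_t\|_2\le\|\mu_t\|_p\le CP^{-1/q}$ for all $t$. Hence $v\le C\tau P^{-2/q}$, and $a\ge\tau/K$ completes the proof. ∎

### 4.3 Proof of Theorem 4.2

We follow a single unit update forward in time. The delays are chosen so that a sum of $q$-th powers cannot decrease, whatever the groups are. Once the update has spread, each worker must then hold about $P^{-1/q}$ of it, instead of $1/P$.

**Preliminaries:** In case (b) we may assume $D=S$. For a nonnegative scalar state $h=(h_0,\dots,h_D)$, write $y=h_0$ and $u=\max_kh_k$. Call $h$ *regular* if $y\ge u/S$. The next state is $h'=(y',h_0,\dots,h_{D-1})$. Define
$$A_k=\max(h_0,\dots,h_k),\qquad E_0(h)=\sum_{k=0}^DA_k^q .$$
Since $A'_0=y'$ and $A'_{k+1}=\max(y',A_k)$,
$$E_0(h')-E_0(h)\ \ge\ g_q:=y'^q-u^q+(y'^q-y^q)_++(D-1)(y'^q-u^q)_+ .\tag{2}$$

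**Potential Bound:** The main step concerns a single group.

**Lemma 4.7.** *There are a function $E$ with $u^q\le E(h)\le Cu^q$ and a rule that chooses the delays of a group from its regular states, such that:*

*(i) the new states are regular;*

*(ii) repeated use of the rule respects $d_{t+1}\le d_t+1$, and late workers always contribute positive entries;*

*(iii) for some $m\ge0$,*
$$\sum_{j\in G}\big(E(h_j')-E(h_j)\big)\ge c\sum_{j\in G}\ \sum_{s\in\{u_j,y_j,y'_j\}}\big(s^{q/2}-m^{q/2}\big)^2 .$$

*Proof.* Apart from one exception, case (C) below, each worker either is on time or *holds*. A holder has $u>y$ and contributes the newest occurrence of $u$. Let $b_j$ be the contributions and $m$ their mean. If $m=0$, all states vanish. Otherwise we normalize $m=1$, as the rule is scale invariant and $E$ is homogeneous of degree $q$. Sums below run over the group.

The rule will ensure that an on-time worker has $y=u$ or $u<1$. This gives (i), because $y'\ge\min(1,y)\ge u/S$. It also gives (ii), because the newest maximal entry of $h'$ is never older than the entry just contributed.

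Put $\Lambda=\sum(1-y_j)_+\le S$. Then
$$\sum(b_j-1)_+=\sum(1-b_j)_+\le\Lambda,$$
so all $u_j,y_j,y_j'$ lie in $[0,S]$ and within $\Lambda$ of $1$. For (iii), it therefore suffices to show that $\sum E$ gains at least $c\Lambda$.

*Case (a).* Take $E=E_0$, and let every worker with $u>y$ hold. Then $b=u$ and $y'=1$. Put $K_q=(S^q-1)/(S-1)<K$. By convexity,
$$\sum(u_j^q-1)_+\le K_q\sum(u_j-1)_+=K_q\sum(1-u_j)_+\le K_q\sum(1-u_j^q)_+ .$$
Consequently,
$$\sum g_q\ge\sum(1-y_j^q)_++(D-K_q)\sum(1-u_j^q)_+\ge\min\{1,K-K_q\}\,\Lambda .$$

*Case (b).* We first prove an inequality at $q=2$, and then perturb it.

*Step 1: the rule.* Let $\bar u$ be the mean of the $u_j$, and call a worker *small* if $u<5\bar u/(4S)$. Small workers and workers with $y=u$ are on time. All others hold. Since $\bar u\ge m=1$, holders have $u\ge5/(4S)$.

There are at most $S-1$ small workers, and each has $u-b\le(1-1/S)u$. Hence $1\ge\bar u\big(1-\frac5{4S}(1-\frac1S)^2\big)$. A small worker with $u>0$ therefore satisfies
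$$\frac1u>\frac{4S}5-\Big(1-\frac1S\Big)^2>\frac12\Big(S+\frac1S\Big).$$
The last inequality follows from $\frac{3S}{10}+\frac3{2S}>\frac54\ge1+S^{-2}$. Thus small workers have $(S+1/S)u\le2-c$, and in particular $u<1$.

*Step 2: the inequality at $q=2$.* Define
$$s_0=(S-1)\sum(1-b_j)_+^2-\Big(\sum(1-b_j)_+\Big)^2,$$
and, for each worker,
$$s=g_2-(1-b^2)-S(1-b)_+^2 .$$
At most $S-1$ contributions are below $1$, so $s_0\ge0$ by Cauchy–Schwarz. Also,
$$\sum(b_j^2-1)=\sum(b_j-1)^2\le\sum(1-b_j)_+^2+\Big(\sum(1-b_j)_+\Big)^2 .$$
It follows that $\sum g_2\ge s_0+\sum s_j$. We claim that
$$s\ge c\,y(1-y)_+\ \text{ for every worker},\qquad s\ge c\,(y-1)\ \text{ for holders}.\tag{3}$$

An on-time worker with $u\ge1$ has $y=u$ and $s=0$. An on-time worker with $u<1$ has $s=S(2y-y^2-u^2)$. If $y=u$, this equals $2Sy(1-y)$. If the worker is small, regularity gives $y^2+u^2\le(S+1/S)uy\le(2-c)y$, so $s\ge cy$.

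A holder has $y'=(S+y)/(S+1)$. If $y\ge1$, then $s=y'^2-1\ge(y-1)/(S+1)$. If $y<1$, put $\varepsilon=1-y'=(1-y)/(S+1)$ and distinguish two cases.

If $u\ge y'$, regularity gives $(S+1)y\ge1+y/S$, so
$$s\ge2y'^2-1-y^2-S\varepsilon^2=\varepsilon\big(S-3+(S+1)y-(S-2)\varepsilon\big)\ge\varepsilon y/S .$$

If $u<y'$, expanding gives
$$s=(1-u)\big((2S-1)u-1\big)-S(1-y)\varepsilon .$$
Here $S(1-y)\le S-u$ and $\varepsilon\le\min\{1-u,\frac{S-u}{S(S+1)}\}$. We obtain the two bounds
$$s\ge(1-u)(2Su-S-1),\qquad s\ge\varphi(u):=(1-u)\big((2S-1)u-1\big)-\frac{(S-u)^2}{S(S+1)} .$$
The function $\varphi$ is concave. At $u_0=\frac5{4S}$ and $u_1=\frac{S+1}{2S}$,
$$\varphi(u_0)=\frac{8S^4-26S^3+15S^2+25S-25}{16S^3(S+1)},\qquad\varphi(u_1)=(S-u_1)(1-u_1)\Big(1-\frac{2S+1}{S(S+1)}\Big).$$
Both are positive: the first numerator is $5$ at $S=2$ and $131$ at $S=3$, and $8S^4>26S^3$ for $S\ge4$. So $\varphi\ge c$ on $[u_0,u_1+c]$, and the first bound covers $u\ge u_1+c$. In both ranges $s\ge c(1-u)\ge c\varepsilon$. This proves (3).

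*Step 3: near-equality.* Fix a small $\zeta>0$. Call the group *extremal* if $S-1$ workers have $y<\zeta$ and the remaining worker, the *leader*, is on time or has $y\le1+\zeta$. Every other group satisfies $\sum g_2\ge c_\zeta\Lambda$ for some $c_\zeta>0$, as follows.

- If no $y_j$ is below $\zeta$, or some $y_j$ lies in $[\zeta,1-\zeta]$, this follows from (3).
- Otherwise $k\ge1$ workers have $b\le S\zeta$ and the rest have $b>1-\zeta$. Then $s_0\ge k(S-1-k)-O(\zeta)$, which is at least $1/2$ unless $k=S-1$.
- If $k=S-1$, the leader is a holder with $y>1+\zeta$, and (3) applies again.

*Step 4: strict gain.* Fix a small $\theta>0$. Let $\psi$ be $0$ on $[0,1-\theta]$, be $1$ on $[1,\infty)$, and be linear in between. For $2\le q\le3$ and a small $\omega>0$, put
$$J(h)=y^q\big(\psi(h_1/y)+S^{-3}\big),\qquad E=E_0+\omega J,$$
with $J=0$ when $y=0$.

Since $y$ and $y'$ are within $\Lambda$ of $1$, we have $J(h')-J(h)\ge-C_\theta\Lambda$. Since $|s^q-s^2|\le C(q-2)|s-1|$ on $[0,S]$, we also have $|g_q-g_2|\le C(q-2)\Lambda$. The constants in this step are uniform in $q$. A non-extremal group thus gains at least $\big(c_\zeta-C_\theta\omega-C(q-2)\big)\Lambda$.

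In an extremal group, the leader has $u=S-O(\zeta)$. The other workers are small, and their $J$ rises from $O(\zeta)$ to at least $S^{-3}$. There are three possibilities.

**(A)** The leader holds. Then its $y$ and $y'$ are both $1+O(\zeta)$, so its $J$ changes by $O_\theta(\zeta)$.

**(B)** The leader has $y=u$ and $h_1\le(1-\theta)y$. Its $J$ rises from at most $1$ to $1+S^{-3}$.

In both cases $\sum g_2\ge0$, so the gain is at least $\omega\big(S^{-3}-O_\theta(\zeta)\big)-C(q-2)$.

**(C)** The leader has $y=u$ and $h_1>(1-\theta)y$. Here we make the exception: the leader takes delay $1$, which is always allowed. The group average becomes $1-O(\theta)$, and the leader receives $y'=\frac{2S}{S+1}-O(\theta+\zeta)>1$. The leader has $y=u$ and the others have $y'\ge u$, so (i) and (ii) still hold. By (2),
$$\sum g_2\ge(S-1)(S+1)+\frac{4S^2}{(S+1)^2}-S^2-O(\theta+\zeta)\ge\frac79-O(\theta+\zeta).$$
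The gain is at least $\frac79-O(\theta+\zeta+\omega+q-2)$, and the sum on the right of (iii) is bounded.

Choosing $\theta$, $\zeta$, $\omega$ and $q-2$ sufficiently small, in this order, proves (iii) in all cases. ∎

**Lemma 4.8.** *Let $W=\lceil CR^2\log P\rceil$ for a suitable $C$, and suppose $W\le P$. In any window of $W$ group iterations starting at $t_0$, we can choose the delays so that everyone is on time at $t_0$ and $\pi_{t_0}(1)\ge cP^{-1/q}$, whatever the delays outside the window are.*

*Proof.* The weight $\pi_{t_0}(1)$ is the output of the scalar run with $z=0$ whose only nonzero update is $\Delta_{t_0}(1)=1$. Shift time so that $t_0=0$. The initial states are regular, and we apply the rule of Lemma 4.7 in every group.

Each iteration also needs an activator. Before the iteration, take a worker with the least $E$ and replace all its entries except the newest by zero. By (ii), this worker is on time and the erased entries are never sent, so the erasure does not alter the run.

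Let $\Phi_t$ be the total of $E$ after the erasure, and let $\Gamma_t\ge0$ be the total gain in iteration $t$. Then
$$\Phi_0\ge1,\qquad\Phi_t\le CP,\qquad\Phi_{t+1}\ge(1-1/P)(\Phi_t+\Gamma_t).$$
Thus $\Psi_t=(1-1/P)^{-t}\Phi_t$ satisfies $\Psi_{t+1}\ge\Psi_t+\Gamma_t$, and $1\le\Psi_t\le4\Phi_t$ for $t\le P$.

Fix a small constant $\epsilon>0$. Among the first $C\epsilon^{-1}R\log P$ blocks of $R$ iterations, some block, starting at $t$, has $\Psi_{t+R}\le(1+\epsilon/R)\Psi_t$. In this block, $\sum_s\Gamma_s\le4\epsilon\Phi_t/R$.

Put $f_s=(y_s(i)^{q/2})_i$. By (iii), the vectors $f_s$, $f_{s+1}$ and $u_s^{q/2}$ all lie within distance $C\sqrt{\Gamma_s}$ of one vector fixed by $\Pi_s$. So $\|f_{s+1}-f_s\|_2$ and $\|f_{s+1}-\Pi_sf_s\|_2$ are at most $C\sqrt{\Gamma_s}$. Let $\bar f$ be the mean of $f_t$. The definition of $R$, telescoping and Cauchy–Schwarz give
$$\tfrac12\|f_t-\bar f\mathbf 1\|_2\le\|f_t-\Pi_{t+R-1}\cdots\Pi_tf_t\|_2\le C\sum_s\sqrt{\Gamma_s}\le C\sqrt{\epsilon\Phi_t}.$$
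Moreover,
$$\tfrac14\le\Phi_t\le C\|u_t^{q/2}\|_2^2\le C\|f_t\|_2^2+C\epsilon\Phi_t .$$
For small $\epsilon$, these inequalities imply $P\bar f^2\ge c$ and $\|f_t-\bar f\mathbf 1\|_2^2\le P\bar f^2/8$. By Chebyshev's inequality, at least half of the workers have $f_t(i)\ge\bar f/2$. The mean $\bar y$ of $y_t$ is therefore at least $cP^{-1/q}$.

From iteration $t$ to the end of the window, let everyone be on time instead. Since $\|y_t-\bar y\mathbf 1\|_2\le P\bar y$, after $R\lceil\log_2(2P)\rceil+D$ iterations every entry of every state is at least $\bar y/2$. The output is a convex combination of these entries. ∎

**Proof of the Theorem:** If $W>P$, the claim follows from $P_{\rm eff}\le P$. Otherwise let $\tau\ge2W$. Apply Lemma 4.8 in $\lfloor(\tau-1)/W\rfloor\ge\tau/(2W)$ disjoint windows, with everyone on time elsewhere. This is a valid timing, and it has $v\ge c\,\tau P^{-2/q}/W$. Since $a\le\tau$,
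$$P_{\rm eff}\le\tau/v\le CWP^{2/q}.\qquad∎$$

### 4.4 An Explicit Schedule for $S=\sqrt P$

The experiments of [1] use $S=\sqrt P$, with $S$ a power of two. This case admits an explicit schedule. Identify the workers with the plane $\mathbb F_S^2$, and cycle through its $S+1$ partitions into parallel lines. The mixing time is $2$.

**Proposition 4.9.** *Let $S$ be a prime power, $P=S^2$ and $D<S$. Under either rule, for every $\tau$ and every timing, this schedule satisfies*
$$\pi_t(i)\le\frac{(D+3)^2}{P},\qquad P_{\rm eff}\ge\frac{P}{(D+1)(D+3)^2}.$$

*Proof.* Let $\nu_t(G)$ be the probability that the backward walk passes through $m_t(G)$. Then $\sum_G\nu_t(G)\le1$. Put $c_t(j)=\nu_t(G_t(j))/S$.

The walk reaches $y_s(j)$ from its starting point or from a contribution of $j$, possibly followed by steps of probability $\rho$ along worker $j$. Hence, with $0^0=1$,
$$\pi_s(j)\le\frac1P+\sum_{t\ge s}\rho^{(t-s-D)_+}c_t(j).\tag{4}$$
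The coefficients in this sum total at most $Y=D+1+1/S$.

Let $G$ be a line used in iteration $s-1$. If iteration $t$ uses another direction, each of its lines meets $G$ once, so $\sum_{j\in G}c_t(j)\le1/S$. Otherwise this sum is at most $1$. The latter case requires $t\ge s+S>s+D$, and the coefficients of such $t$ total at most $1/S$. Thus
$$\nu_{s-1}(G)\le\sum_{j\in G}\pi_s(j)\le(Y+2)/S .$$
Substituting into (4) gives $\pi_s(j)\le(Y+1)^2/P\le(D+3)^2/P$. Finally, $v\le a\max\pi$ and $a\ge\tau/K$. ∎

## 5 The Techniques in Context

The backward walk is a controlled random walk. Azar et al. [10] showed that a controller can raise stationary probabilities polynomially. Olesker-Taylor, Sauerwald and Sylvester [11] proved a dichotomy between weak and strong bias on expanders. Power-mean potentials for controlled walks appear in [11] and [12], and we borrow that idea. Our controller cannot choose a neighbour, and the graph is designed against it. The running maxima in $E_0$ convert its control over time into a sharp constant.

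Splitting paths at a sink into rank-one blocks is the mechanism behind Haagerup's inequality [13]; see Kamber [14] for $\ell_p$ bounds of this type. Lemma 4.6 carries it to locally sparse graphs, for all timings at once. The union bounds in Lemma 4.5 are of the standard kind surveyed in [9].

## 6 Conclusion

In wait-avoiding group averaging, the group size determines how much staleness can be tolerated. If buffers are kept fewer than $S$ iterations old, a single schedule preserves the variance reduction of $P$ workers up to a constant, however rare the barriers are. If they may be $S$ iterations old, no rapidly mixing schedule does so under the WAGMA rule.

These are worst-case asymptotic results, and the constants in Theorem 4.1 are large. They do not predict the loss under random delays. For the WAGMA rule with $D\ge S$, we have shown that the optimal exponent is strictly below $1$ and at least $2\log S/\log(2+(S-1)(D+1))$. Its exact value remains open.

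## References

[1] S. Li, T. Ben-Nun, G. Nadiradze, S. Di Girolamo, N. Dryden, D. Alistarh, T. Hoefler. Breaking (global) barriers in parallel stochastic optimization with wait-avoiding group averaging. *IEEE TPDS* 32(7), 2021. arXiv:2005.00124.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[3] X. Lian, W. Zhang, C. Zhang, J. Liu. Asynchronous decentralized parallel stochastic gradient descent. *ICML*, 2018.

[4] K. Tsianos, M. Rabbat. The impact of communication delays on distributed consensus algorithms. arXiv:1207.5839, 2012.

[5] J. Tsitsiklis, D. Bertsekas, M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automatic Control* 31(9), 1986.

[6] L. Liang, X. Chen, G. Luo, K. Yuan. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. arXiv:2506.04600, 2025.

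[7] F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

[8] D. Alistarh, C. De Sa, N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. *PODC*, 2018.

[9] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.

[10] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. *Combinatorica* 16, 1996.

[11] S. Olesker-Taylor, T. Sauerwald, J. Sylvester. Time-biased random walks and robustness of expanders. arXiv:2412.13109, 2024.

[12] A. Georgakopoulos, J. Haslegrave, T. Sauerwald, J. Sylvester. The power of two choices for random walks. *Combin. Probab. Comput.* 31, 2022.

[13] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.

[14] A. Kamber. $L_p$ expander complexes. arXiv:1701.00154, 2017.
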